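\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\D}{{\rm D}}

\begin{document}

\title{\LARGE Koopman Operators for Hybrid Limit-Cycling Systems:\\ Short Proofs via the Weighted Return Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two theorems of Katayama and Susuki on hybrid systems with transversal guards, invertible resets, no grazing, and a globally attracting limit cycle. The first theorem describes an invariant space of observables. We show that an observable lies in this space exactly when its composition with the flow is jointly smooth in time and state. The second theorem gives existence and uniqueness of normalized principal Koopman eigenfunctions when the Floquet multipliers lie inside the unit circle and satisfy nonresonance and spectral spread conditions. We reduce it to a triangular linear system by one contraction estimate on a guard. The phase and amplitude eigenfunctions come from the same argument, which uses no isochron, invariant manifold theorem, or linearization theorem.
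\end{abstract}

\section{Introduction}
A hybrid dynamical system alternates between motion along a vector field and instantaneous resets \cite{goebel}. When it has a stable periodic orbit, its global behavior can be described by a phase and a set of amplitudes. These are eigenfunctions of the Koopman operators, which act on functions of the state by composition with the flow \cite{book}. The phase of a hybrid oscillator was studied in \cite{shirasaka}. Katayama and Susuki \cite{KS} then introduced an invariant space of observables (their Theorem~1) and, under nonresonance and spectral spread conditions, obtained existence and uniqueness of the principal eigenfunctions in it (their Theorem~2).

Their proof has two layers. First, following \cite{simic,burden}, the modes are glued into a \emph{hybrifold}, the glued vector field is shown to be smooth, and the limit cycle and its Floquet exponents are carried over. Second, the theory of Kvalheim and Revzen \cite{KR} for smooth flows is applied. That theory uses the smooth strong stable manifolds, or isochrons, of the cycle, and treats the period map of an isochron by a sharpened form of Sternberg's theorem \cite{sternberg}. Xu's recent treatment of the slowest amplitude of reaction--diffusion patterns \cite{xu} likewise constructs the phase first and then works on an isochron.

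Our aim is to prove both theorems of \cite{KS} directly, with the same hypotheses and the same regularity. There are two simplifications. The first is a criterion: an observable $f$ belongs to the space of \cite{KS} if and only if $f(\varphi_t(x))$ is smooth in $(t,x)$, where $\varphi_t$ is the discontinuous hybrid flow. Invariance then follows from the semigroup law, and an eigenfunction that is smooth in each mode automatically satisfies all matching conditions at the guard. The second is to use a guard in place of an isochron and to keep its nonconstant return time as a weight. The eigenvalue problem becomes one scalar equation, in which the phase corresponds to Taylor degree zero and the amplitudes to degree one. Only calculus, local ODE theory, linear algebra, and the Neumann series are needed.

The individual tools have precedents. Flow-box charts at a reset and time-to-impact maps are used in \cite{burden,KS}. Weighting by the return time is standard for suspension flows \cite{PP}. Splitting a function into a Taylor polynomial and a remainder on which the operator contracts is Sternberg's method \cite{sternberg}; see \cite[Theorem 3.6.2]{navas} for one dimension and \cite{KR,KMS} for Koopman operators. Kitover \cite{kitover} relates eigenvalues of invertible weighted composition operators to jets at periodic points. Our contribution is the criterion above and the combination of these tools into a short complete proof. No result of these works is assumed.

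Section~\ref{sec:hybrid} fixes the class of systems. Sections~\ref{sec:koopman} and~\ref{sec:spectral} state the results on observables and on eigenfunctions. Section~\ref{sec:example} contains two examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Hybrid Limit-Cycling Systems}
\label{sec:hybrid}
We recall the setting of \cite{KS,burden}. Let $n\ge2$ and $r\in\{1,2,\ldots,\infty\}$. A hybrid system $H=(J,M,F,G,R)$ consists of:
\begin{itemize}
\item a finite set $J=\{1,\ldots,|J|\}$ of modes, counted modulo $|J|$;
\item a disjoint union $M=\amalg_{j}M^{(j)}$ of $n$-dimensional $C^r$ manifolds with boundary;
\item a $C^r$ vector field $F$ on $M$;
\item a guard $G=\amalg_jG^{(j)}$, with $G^{(j)}$ open in $\partial M^{(j)}$;
\item a $C^r$ reset map $R:G\to\partial M$.
\end{itemize}
The local flow $\varphi^{(j)}_t(x)$ of $F$ in mode $j$ is $C^r$ in $(t,x)$. Near the boundary, it is understood as the flow of an extension of $F$ to a slightly larger manifold.

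\begin{assumption}\label{a1}
$F$ points strictly outward along $G$.
\end{assumption}
\begin{assumption}\label{a2}
$R$ maps each $G^{(j)}$ diffeomorphically onto a subset of $\partial M^{(j+1)}$ along which $F$ points strictly inward.
\end{assumption}
\begin{assumption}\label{a3}
$G$ and $R(G)$ have disjoint closures.
\end{assumption}
\begin{assumption}\label{a4}
Every maximal forward integral curve in $M$ reaches $G$, without meeting $\partial M\setminus G$ at a positive time.
\end{assumption}
The last clause, which excludes grazing, records the meaning given to this assumption in \cite[Section II]{KS}.

Let $\sigma(x)\ge0$ and $h(x)\in G$ be the time and the point at which the integral curve from $x$ reaches $G$.
\begin{lemma}\label{lem:impact}
Under Assumptions \ref{a1}--\ref{a4}, $\sigma$ and $h$ are $C^r$ on all of $M$.
\end{lemma}
The successive impact times and points are therefore $C^r$ too. They are given by $\sigma_0=\sigma$, $h_0=h$, and
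\[
\sigma_{m+1}=\sigma_m+\sigma\circ R\circ h_m,\qquad h_{m+1}=h\circ R\circ h_m,
\]
and they satisfy $\sigma_{m+1}>\sigma_m$. Put $\Sigma:=G^{(1)}$, and let $\theta(x)$ and $p(x)$ be the time and the point of the first impact on $\Sigma$. Thus $(\theta,p)=(\sigma_m,h_m)$ on $M^{(j)}$, where $0\le m<|J|$ and $j+m\equiv1$. The return time and the Poincar\'e map are the $C^r$ maps
\begin{equation}\label{eq:TP}
T:=\theta\circ R|_\Sigma,\qquad P:=p\circ R|_\Sigma .
\end{equation}
We state the last assumption in the form used in \cite[Definition 6 and proof of Lemma 2]{KS}.
\begin{assumption}\label{a5}
$H$ has a globally asymptotically stable hybrid limit cycle: all orbits of $P$ converge to one fixed point $x^*\in\Sigma$.
\end{assumption}
The period is $\tau:=T(x^*)>0$. Since $T(P^m(z))\to\tau$ for every $z\in\Sigma$, the impact times tend to infinity. The \emph{flow} of $H$ is defined by $\varphi_0={\rm id}$ and, for $t>0$ and $x\in M^{(j)}$, by
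\begin{equation}\label{eq:flow}
\varphi_t(x)=
\begin{cases}
\varphi^{(j)}_t(x), & t<\sigma_0,\\
\varphi^{(j+m+1)}_{t-\sigma_m}(R(h_m)), & \sigma_m\le t<\sigma_{m+1},
\end{cases}
\end{equation}
where $\sigma_m$ and $h_m$ are evaluated at $x$. It satisfies $\varphi_{t+s}=\varphi_s\circ\varphi_t$. Also, $\varphi_t(z)=\varphi_t(R(z))$ for $z\in G$ and $t>0$.

\section{Construction of Koopman Operators}
\label{sec:koopman}
The Koopman operators act on observables $f:M\to\mathbb C$ by
\[
U_tf:=f\circ\varphi_t,\qquad t\ge0 .
\]
To describe their domain, define for $z\in G^{(j)}$ and small $|t|$
\begin{align*}
\Phi_-(t,z)&:=\varphi^{(j)}_t(z), && t\le0,\\
\Phi_+(t,z)&:=\varphi^{(j+1)}_t(R(z)), && t\ge0 .
\end{align*}
By Assumptions \ref{a1} and \ref{a2} and the inverse function theorem, each $z_0\in G$ has a \emph{box} $(-\varepsilon,\varepsilon)\times V$, with $V\ni z_0$ open in $G$, whose halves $t\le0$ and $t\ge0$ are mapped by $\Phi_-$ and $\Phi_+$ $C^r$-diffeomorphically onto neighborhoods of $z_0$ and $R(z_0)$ in $M$. We write $\Phi:=\Phi_-$ for $t<0$ and $\Phi:=\Phi_+$ for $t\ge0$. The map $\Psi(x):=\varphi^{(j+1)}_{\sigma(x)}(R(h(x)))$ of \cite{KS} is the reflection of the box:
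\begin{equation}\label{eq:reflect}
\Psi(\Phi_-(-t,z))=\Phi_+(t,z),\qquad t\ge0 .
\end{equation}

We call $F_2,\ldots,F_n$ a \emph{frame} near $z_0$ if $F,F_2,\ldots,F_n$ are the coordinate fields of a parametrization $(t,y)\mapsto\Phi_-(t,z(y))$, where $y=(y_2,\ldots,y_n)$ are $C^r$ coordinates on $G$. Every chart of $G$ thus gives a frame. In \cite{KS}, the $F_i$ are $C^r$ fields that span ${\rm T}G$ and commute with one another and with $F$. These are frames near every $z_0$, because independent commuting fields are the coordinate fields of the parametrization obtained by composing their flows \cite[Theorem 9.46]{lee}. Fix any family of frames covering $G$.

\begin{definition}[\cite{KS}]\label{def:space}
For $0\le k\le r$, the space $\tilde C^k(M)$ consists of all $f\in C^k(M)$ such that
\begin{multline}\label{eq:lie}
L_F^{l_1}L_{F_2}^{l_2}\cdots L_{F_n}^{l_n}f(z)\\
=L_F^{l_1}L_{\D\Psi F_2}^{l_2}\cdots L_{\D\Psi F_n}^{l_n}f(R(z))
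\end{multline}
whenever $z\in G$ and $l_1+\cdots+l_n\le k$. Here $L$ denotes the Lie derivative and $\D\Psi F_i$ the pushforward of $F_i$.
\end{definition}

The hybrifold is the quotient $\tilde M:=M/(z\sim R(z))$, with projection $\pi$. Its atlas \cite[Eq.~(21)]{KS} consists of the charts of $M$ restricted to $M\setminus(G\cup R(G))$ and the inverses of $\pi\circ\Phi$ on boxes. These charts are compatible because $\Phi_\pm$ are $C^r$ diffeomorphisms and all boxes use the same map $\Phi$. Hence $f\circ\pi^{-1}$ is well defined and belongs to $C^k(\tilde M)$ exactly when\footnote{As $R(G)$ need not be closed, a chart of the first kind may lack part of its boundary. As usual, a function on it is $C^k$ if it has local $C^k$ extensions. When $f\circ\Phi$ is continuous, these extensions agree with $f$ on $R(G)$ as well, so $f\in C^k(M)$.}
\begin{equation}\label{eq:glued}
\begin{gathered}
f\in C^k(M),\qquad f=f\circ R\ \text{ on }G,\\
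f\circ\Phi\ \text{ is $C^k$ on every box.}
\end{gathered}
\end{equation}
The next result is \cite[Theorem 1]{KS}, with the criterion (c) added.

\begin{theorem}\label{thm:space}
Let $H$ satisfy Assumptions \ref{a1}--\ref{a5}, and let $0\le k\le r$. For $f:M\to\mathbb C$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $f\in\tilde C^k(M)$;
\item $f\circ\pi^{-1}$ is well defined and belongs to $C^k(\tilde M)$;
\item $u_f(t,x):=f(\varphi_t(x))$ is $C^k$ on $[0,\infty)\times M$.
\end{enumerate}
Moreover, $U_t\tilde C^k(M)\subset\tilde C^k(M)$ for all $t\ge0$.
\end{theorem}
In particular, $\tilde C^k(M)$ does not depend on the frames, and there is no need to construct one frame along the whole guard.

\section{Spectral Properties}
\label{sec:spectral}
Let $A:=\D P(x^*)$. It is invertible, since $R$ is a diffeomorphism onto its image and $F$ is transversal to $G$ and $R(G)$. Its eigenvalues $\rho_2,\ldots,\rho_n$ are the Floquet multipliers. As in \cite[Section IV]{KS}, we suppose that
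\begin{equation}\label{eq:stable}
1>|\rho_2|\ge\cdots\ge|\rho_n| .
\end{equation}
Put $\omega:=2\pi/\tau$, and choose Floquet exponents $\nu_i$ with $\e^{\nu_i\tau}=\rho_i$. For a tuple $\alpha=(\alpha_2,\ldots,\alpha_n)$ of nonnegative integers, write $\rho^\alpha:=\prod_i\rho_i^{\alpha_i}$ and $|\alpha|:=\sum_i\alpha_i$. The $r$-nonresonance and spectral spread conditions for the index $i$ are
\begin{gather}
\rho_i\ne\rho^\alpha\quad\text{whenever }2\le|\alpha|\le r,\label{eq:nonres}\\
|\rho_i|>|\rho_2|^r,\label{eq:spread}
\end{gather}
with $|\rho_2|^\infty:=0$. We denote the Koopman eigenspaces by
\[
\mathcal E^k_\lambda:=\{\phi\in\tilde C^k(M): U_t\phi=\e^{\lambda t}\phi\ \text{ for all }t\ge0\},
\]
and define the \emph{weighted return operator} on functions $g:\Sigma\to\mathbb C$ by
\[
W_\lambda g:=\e^{-\lambda T}\,(g\circ P).
\]

\begin{lemma}\label{lem:section}
Under Assumptions \ref{a1}--\ref{a5}, for $\lambda\in\mathbb C$ and $0\le k\le r$, restriction to $\Sigma$ is an isomorphism from $\mathcal E^k_\lambda$ onto $\{g\in C^k(\Sigma):W_\lambda g=g\}$. Its inverse is given by
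\begin{equation}\label{eq:extend}
\phi=\e^{-\lambda\theta}\,(g\circ p).
\end{equation}
\end{lemma}

Solving $W_\lambda g=g$ gives the main result, \cite[Theorem 2]{KS}.

\begin{theorem}\label{thm:main}
Let $H$ satisfy Assumptions \ref{a1}--\ref{a5} and \eqref{eq:stable}.
\begin{enumerate}[label=(\roman*)]
\item The map $\phi\mapsto\phi(x^*)$ is an isomorphism from $\mathcal E^r_{\ii\omega}$ onto $\mathbb C$.
\item If the index $i$ satisfies \eqref{eq:nonres} and \eqref{eq:spread}, then $\phi\mapsto\D(\phi|_\Sigma)(x^*)$ is an isomorphism from $\mathcal E^r_{\nu_i}$ onto the space of complex covectors $\xi$ with $\xi A=\rho_i\xi$.
\end{enumerate}
Thus, if \eqref{eq:nonres} and \eqref{eq:spread} hold for all $i$, eigenfunctions $\phi_{\ii\omega},\phi_{\nu_2},\ldots,\phi_{\nu_n}\in\tilde C^r(M)\setminus\{0\}$ exist and are uniquely determined by these data at $x^*$. The function $\phi_{\ii\omega}$ is unique up to a scalar, and so is $\phi_{\nu_i}$ when $\rho_i$ is geometrically simple.
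\end{theorem}

The same proof finds all eigenvalues in a half-plane, with or without resonances. Related results for smooth flows are in \cite{KR}.

\begin{corollary}\label{cor:spectrum}
Let $H$ satisfy Assumptions \ref{a1}--\ref{a5} and \eqref{eq:stable}, and let $|\e^{\lambda\tau}|>|\rho_2|^r$. Then $\mathcal E^r_\lambda\ne\{0\}$ if and only if $\e^{\lambda\tau}=\rho^\alpha$ for some $\alpha$. In particular, \eqref{eq:spread} implies $\mathcal E^r_{\nu_i}\ne\{0\}$.
\end{corollary}

\begin{remark}\label{rem:reading}
Theorem~\ref{thm:main} makes explicit two conventions that \cite{KS} inherits from \cite{KR}. First, uniqueness refers to prescribed data at $x^*$, as eigenfunctions can be rescaled and added. Second, nonresonance is written in \cite{KS} as $\nu_i\ne\sum_l\alpha_l\nu_l$. The exponents are defined modulo $\ii\omega$, and read in this way the condition is \eqref{eq:nonres}. If it is imposed only for one fixed choice of logarithms, existence still holds by Corollary~\ref{cor:spectrum}, but uniqueness can fail, as the second example below shows.
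\end{remark}

\section{Examples}
\label{sec:example}
The example of \cite{KS} has $M=[1,2]\times(0,\infty)$, $F=(-x_1,-2x_2)$, $G=\{x_1=1\}$, and $R(1,y)=(2,y+1)$. In the coordinate $y$ on $\Sigma=G$,
\[
\theta=\ln x_1,\quad p=\frac{x_2}{x_1^2},\quad T=\ln2,\quad P(y)=\frac{y+1}{4}.
\]
Hence $\omega=2\pi/\ln2$ and $\nu_2=-2$. The functions $1$ and $y-1/3$ are fixed by $W_{\ii\omega}$ and $W_{-2}$, respectively. Lemma~\ref{lem:section} gives
\[
\phi_{\ii\omega}=\e^{-\ii\omega\ln x_1},\qquad\phi_{-2}=x_2-x_1^2/3,
\]
and places them in $\tilde C^\infty(M)$ without any computation of Lie derivatives.

For the second example, let $M=[0,1]\times\mathbb R^2$ with coordinates $(s,y_2,y_3)$, $F=\partial/\partial s$, $G=\{s=1\}$, and
\[
R(1,y_2,y_3)=(0,-y_2/2,\;y_3/4).
\]
Here $\tau=1$, $\rho_2=-1/2$, and $\rho_3=1/4$, so \eqref{eq:spread} holds for $r\ge3$. The exponents $\nu_2=-\ln2+\ii\pi$ and $\nu_3=-\ln4$ satisfy no relation $\nu_i=\alpha_2\nu_2+\alpha_3\nu_3$ with $|\alpha|\ge2$, although $\rho_3=\rho_2^2$. All the functions
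\[
4^{-s}(y_3+c\,y_2^2),\qquad c\in\mathbb C,
\]
belong to $\mathcal E^\infty_{\nu_3}$, and they have the same differential along the cycle. Nonresonance must therefore be read as in \eqref{eq:nonres} for uniqueness to hold.

\section{Conclusion}
\label{sec:conclusion}
We reproved the two theorems of \cite{KS} under their hypotheses, read as in Section~\ref{sec:hybrid} and Remark~\ref{rem:reading}. Joint smoothness along the flow characterizes the observable space and gives its invariance. The weighted return operator reduces the principal eigenvalue problems to finite linear algebra: the spectral spread condition makes it a contraction on Taylor remainders, and nonresonance lets the Taylor coefficients be solved for degree by degree.

\appendices
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:impact}}
\begin{proof}
We first check that $G$ is closed. Suppose that $x_0\in\overline G\setminus G$. The vector $F(x_0)$ is not strictly inward by Assumption~\ref{a1}, and it is neither zero nor strictly outward by Assumption~\ref{a4}. So it is tangent to $\partial M$, and there are flow-box coordinates $(t,v,y)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ centered at $x_0$ with $F=\partial_t$ and $M=\{y\ge\gamma(t,v)\}$. Assumption~\ref{a4} gives $\gamma(\varepsilon,0)<0$ for a small $\varepsilon>0$. A point $(t_0,v_0,y_0)\in G$ close to $x_0$ then satisfies
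\[
\gamma(t_0,v_0)>\gamma(\varepsilon,v_0),\qquad\partial_t\gamma(t_0,v_0)>0 .
\]
Hence $\gamma(\cdot,v_0)$ attains its maximum over $[t_0,\varepsilon]$ at an interior point $t_1$. The integral curve $t\mapsto(t,v_0,\gamma(t_1,v_0))$ stays in $M$ on this interval and touches $\partial M$ tangentially at $t_1$. This contradicts Assumptions \ref{a1} and \ref{a4}.

Now fix any $x_0\in M^{(j)}$. By transversality and the implicit function theorem, there are $\varepsilon>0$ and a $C^r$ function $s$ near $x_0$ such that $s(x)$ is the only time within $\varepsilon$ of $\sigma(x_0)$ at which $\varphi^{(j)}_t(x)\in G$. If $x_0\in G$, then $s=\sigma$ near $x_0$ in $M$, because $F$ points outward. Otherwise take $\varepsilon<\sigma(x_0)$. The compact arc $\varphi_t^{(j)}(x_0)$, $0\le t\le\sigma(x_0)-\varepsilon$, misses the closed set $G$, and so do nearby arcs. Again $s=\sigma$ near $x_0$. Thus $\sigma$ and $h(x)=\varphi^{(j)}_{\sigma(x)}(x)$ are $C^r$.
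\end{proof}

\subsection{Proof of Theorem \ref{thm:space}}
\begin{proof}
We use (b) in the form \eqref{eq:glued}.

(a)$\Leftrightarrow$(b). Let $f\in C^k(M)$, and take the coordinates $(t,y)$ of a frame. The map $\Phi_-$ sends $\partial_t,\partial_{y_i}$ to $F,F_i$. The map $\Phi_+$ sends $\partial_t$ to $F$ by definition, and $\partial_{y_i}$ to $\D\Psi F_i$ by \eqref{eq:reflect}. So \eqref{eq:lie} says that $f\circ\Phi_-$ and $f\circ\Phi_+$ have the same partial derivatives of order at most $k$ on $\{t=0\}$. This is exactly the condition for two $C^k$ functions on the halves of a box to join into one $C^k$ function.

(b)$\Rightarrow$(c). Fix $(t_0,x_0)$. If $t_0$ is not an impact time of $x_0$, then $\varphi_t(x)$ is $C^r$ near $(t_0,x_0)$ by \eqref{eq:flow}. If $t_0=\sigma_m(x_0)$, then near $(t_0,x_0)$
\[
u_f(t,x)=(f\circ\Phi)\bigl(t-\sigma_m(x),h_m(x)\bigr).
\]
In both cases $u_f$ is $C^k$ there.

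(c)$\Rightarrow$(b). The function $f=u_f(0,\cdot)$ is $C^k$. Letting $t\downarrow0$ in $u_f(t,z)=u_f(t,R(z))$ gives $f=f\circ R$ on $G$. On a box $(-\varepsilon,\varepsilon)\times V$, for any $0<s<\varepsilon$,
\[
(f\circ\Phi)(t,z)=u_f\bigl(t+s,\Phi_-(-s,z)\bigr),\qquad t>-s .
\]
Hence $f\circ\Phi$ is $C^k$.

Finally, $u_{U_sf}(t,x)=u_f(t+s,x)$, so $U_s$ preserves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:section}}
\begin{proof}
Let $\phi\in\mathcal E^k_\lambda$ and $g:=\phi|_\Sigma$. The point $\varphi_{\theta(x)}(x)$ is $p(x)$ or $R(p(x))$, and $\phi$ takes the same value at both. Thus $g(p(x))=\e^{\lambda\theta(x)}\phi(x)$, which is \eqref{eq:extend}. Taking $x=R(z)$ with $z\in\Sigma$ and using \eqref{eq:TP} gives $g=W_\lambda g$.

Conversely, let $g=W_\lambda g$ be $C^k$, and define $\phi$ by \eqref{eq:extend}. Then $\phi\in C^k(M)$ and $\phi|_\Sigma=g$. Along an integral curve, $p$ is constant and $\theta$ decreases at unit rate. A reset from $G\setminus\Sigma$ changes neither of them. A reset from $z\in\Sigma$ replaces the value $g(z)$ of $\phi$ by the equal value $W_\lambda g(z)$. Therefore $u_\phi(t,x)=\e^{\lambda t}\phi(x)$. This function is $C^k$, so $\phi\in\mathcal E^k_\lambda$ by Theorem~\ref{thm:space}.
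\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:spectrum}}
Fix a chart of $\Sigma$ with $x^*=0$ and a finite $k$ with $1\le k\le r$. Let $\mathcal P$ be the space of complex polynomials of degree less than $k$ in this chart, and let $\mathcal Tg\in\mathcal P$ be the Taylor polynomial of $g$ at $0$. Write
\[
w:=\e^{-\lambda T},\qquad W:=W_\lambda,\qquad\hat W:=\mathcal TW|_{\mathcal P}.
\]
The following lemma contains the only estimate of the paper.

\begin{lemma}\label{lem:jet}
Suppose that Assumptions \ref{a1}--\ref{a5} and \eqref{eq:stable} hold and that $|\e^{\lambda\tau}|>|\rho_2|^k$. Then $\mathcal T$ is an isomorphism from $\{g\in C^k(\Sigma):Wg=g\}$ onto $\ker(I-\hat W)$.
\end{lemma}
\begin{proof}
Choose $a\in(|\rho_2|,1)$ with $|w(0)|a^k<1$, and a Euclidean norm for which $\|A\|<a$. On a closed ball $B$ about $0$ of small radius $\delta\le1$ we have $\|\D P\|\le a$. So $P(B)\subset B$, and $W$ acts on $C^k(B)$. Set
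\[
X:=\{v\in C^k(B):\mathcal Tv=0\},\quad\|v\|_X:=\sup_B\|\D^kv\| .
\]
By the mean value inequality,
\[
\sup_B\|\D^lv\|\le\delta^{k-l}\|v\|_X\qquad(v\in X,\ 0\le l\le k),
\]
so $X$ is a Banach space. The chain and product rules show that $WX\subset X$, and that $\D^k(Wv)$ equals $w\,(\D^kv\circ P)(\D P,\ldots,\D P)$ plus terms linear in $\D^lv\circ P$ with $l<k$. The coefficients of these terms are products of derivatives of $w$ and $P$ of order at most $k$. Hence, with $C$ independent of small $\delta$,
\[
\|Wv\|_X\le\Bigl(a^k\sup_B|w|+C\delta\Bigr)\|v\|_X .
\]
Fix $\delta$ so that the factor is less than one. Then $I-W$ is invertible on $X$ by the Neumann series.

Since $WX\subset X$, we have $\mathcal TW=\hat W\mathcal T$, so $\mathcal T$ maps fixed points of $W$ to fixed points of $\hat W$. Conversely, if $\hat Wq=q$, then $Wq-q\in X$. A function $q+v$ with $v\in X$ is fixed by $W$ if and only if
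\[
(I-W)v=Wq-q .
\]
So there is exactly one fixed point $g\in C^k(B)$ with $\mathcal Tg=q$.

It remains to extend $g$. By Assumption~\ref{a5}, the increasing open sets $\Sigma_m:=(P^m)^{-1}(\operatorname{int}B)$ cover $\Sigma$. The function
\[
W^mg=\Bigl(\prod_{l=0}^{m-1}w\circ P^l\Bigr)(g\circ P^m)
\]
is defined and $C^k$ on $\Sigma_m$, and there $W^{m+1}g=W^m(Wg)=W^mg$. These functions join into a $C^k$ fixed point of $W$ on $\Sigma$. Any fixed point extending $g$ is given by the same formula, so the extension is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:spectrum}]
In every case considered, $|\e^{\lambda\tau}|>|\rho_2|^r$. If $r$ is finite, take $k=r$. If $r=\infty$, the spaces $\mathcal E^k_\lambda$ decrease with $k$ and are finite-dimensional for large $k$ by Lemmas~\ref{lem:section} and~\ref{lem:jet}. They therefore equal their intersection $\mathcal E^\infty_\lambda$ for all large $k$, and we take such a $k$ with $|\e^{\lambda\tau}|>|\rho_2|^k$. In both cases the two lemmas give an isomorphism
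\[
\mathcal E^r_\lambda\to\ker(I-\hat W),\qquad\phi\mapsto\mathcal T(\phi|_\Sigma).
\]

If $q\in\mathcal P$ is homogeneous of degree $d$, then
\[
\hat Wq=\e^{-\lambda\tau}\,q\circ A+(\text{terms of degree}>d).
\]
So $\hat W$ is block triangular with respect to degree. In complex linear coordinates that make $A$ triangular, the block of degree $d$ is triangular on the lexicographically ordered monomials. Its eigenvalues are therefore
\[
\e^{-\lambda\tau}\rho^\alpha,\qquad|\alpha|=d .
\]
This proves Corollary~\ref{cor:spectrum}, because $\e^{\lambda\tau}=\rho^\alpha$ is impossible for $|\alpha|\ge k$.

Suppose that only the block of degree $d$ has the eigenvalue $1$, and solve $\hat Wq=q$ in order of increasing degree. The components of $q$ of degree less than $d$ vanish. The component of degree $d$ is an arbitrary fixed vector of that block, and it determines the higher components uniquely.

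For $\lambda=\ii\omega$, we have $\e^{\lambda\tau}=1$, and $|\rho^\alpha|<1$ for $\alpha\ne0$. So the preceding paragraph applies with $d=0$, and the fixed vectors are the constants. This proves (i).

For $\lambda=\nu_i$, we have $\e^{\lambda\tau}=\rho_i$, and $|\rho_i|>|\rho_2|^k$ forces $k\ge2$. Since $\rho_i\ne1$ and \eqref{eq:nonres} holds, the same paragraph applies with $d=1$. The fixed vectors are the linear forms $\xi$ with $\xi A=\rho_i\xi$. This proves (ii).
\end{proof}

\end{document}
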